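# FILL'S ALGORITHM OUTRUNS MONOTONE COUPLING FROM THE PAST AT A MEAN-FIELD CRITICAL POINT

Claude

*Autonomous unpublished manuscript*

Consider the random site updating Gibbs sampler for an attractive spin system on $n$ sites, with mixing time $\tau$. Fill's interruptible algorithm produces a perfect sample in $O(\tau)$ expected transitions, while the guarantee for the monotone coupling from the past algorithm of Propp and Wilson is $O(\tau\log n)$. We ask whether the logarithm reflects a real difference between the algorithms, one that no choice of monotone transition rule can remove.

We show that it does. We treat the Ising model at the mean-field critical temperature on regular graphs that satisfy a Green function condition. These include complete graphs, expanders of degree at least $n^{1/2+\varepsilon}$, and tori with sufficiently long-range interactions. For all of them, Fill's algorithm uses $\Theta(n^{3/2})$ expected transitions, whereas every monotone rule needs at least $(c_*-o(1))n^{3/2}\ln n$ transitions to coalesce, with probability tending to 1. The constant $c_*=\Gamma(1/4)/(8\sqrt3\,\Gamma(3/4))$ does not depend on the graph. The usual rule attains it, and its coalescence time is asymptotically normal.

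It follows that the largest possible advantage of Fill's algorithm for these Gibbs samplers has order exactly $\log n$, and that the Propp–Wilson bound is sharp for the Ising model on the complete graph.

*Key words and phrases.* Perfect simulation, interruptible algorithm, coupling from the past, coalescence time, separation, Ising model, Gibbs sampler, critical dynamics.

## 1. Overview.

Fill [9] ends the paper introducing his interruptible algorithm by comparing it with the algorithm of Propp and Wilson [17]. For attractive spin systems with random site updating, his running time guarantee is the smaller by a factor of $\log n$. He cautions that this compares only upper bounds, and that in some examples the logarithm in the Propp–Wilson bound can be dropped. Moreover, a user of coupling from the past may choose any monotone transition rule. This suggests a question.

*Is there an attractive spin system for which the interruptible algorithm, with random site updating, is faster by an unbounded factor than monotone coupling from the past under every monotone rule?*

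The answer is yes. The Ising model at its mean-field critical temperature is such a system on every graph in a large class, and the factor is the full $\log n$.

Here is the reason in outline. On the time scale $n^{3/2}$, the total spin divided by $n^{3/4}$ behaves like the diffusion
$$d\zeta=-\tfrac13\zeta^3\,dt+\sqrt2\,dB. \tag{1.1}$$
Two independent copies of this diffusion cross in a time of order 1. We will see that the mere existence of a coupling in which the top chain passes *below* the bottom chain makes Fill's algorithm fast. Two nearby copies that must remain *ordered*, however, are forced to share almost all their noise. Their distance then decays exponentially, at a constant rate on this time scale. It has to fall from $n^{3/4}$ sites to about $n^{1/2}$ sites before the disagreements can die out by chance, and this takes a time of order $\log n$.

In Section 2 we describe the models. In Section 3 we state the main result, Theorem 3.2, and discuss earlier work. Section 4 contains the crossing criterion, which holds for all attractive spin systems. In Section 5 we reduce our models to one dimension. The two algorithms are analyzed in Sections 6 and 7 and compared in Section 8. Sections 2, 3 and 8 can be read without the proofs.

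*Notation.* We write lg and ln for the binary and natural logarithms, and $\Rightarrow$ for convergence in distribution. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$. Throughout,
$$m:=n^{3/2},\qquad L:=\ln n.$$
Scalar functions act on vectors coordinatewise. In Sections 5–7, $n$ is assumed large.

## 2. Critical Ising models of mean-field type.

The state space is $\mathscr S=\{-1,+1\}^n$ with the coordinatewise order. Its least and greatest elements are $\hat0$ and $\hat1$. Given a strictly positive distribution $\pi$ on $\mathscr S$, the random site updating Gibbs sampler picks a uniform site and resamples its spin from $\pi$, conditionally on the other spins. The system is *attractive* if the conditional probability of $+1$ is increasing in the other spins. Following [9], we then call the sampler an *RSU chain*. Its transition matrix $\mathbf P$ is reversible. It is also *monotone*, meaning that it maps increasing functions to increasing functions.

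Let $J$ be an irreducible symmetric stochastic $n\times n$ matrix with zero diagonal, and let
$$\pi(\mathbf x)\propto\exp\Big(\tfrac12\sum_{v,w}J_{vw}x_vx_w\Big). \tag{2.1}$$
If $J$ is the random walk matrix of a $d$-regular graph, this is the Ising model at inverse temperature $\theta=1/d$, the mean-field critical value. An update at $v$ produces $+1$ with probability $\frac12(1+\tanh(J\mathbf x)_v)$, so $\pi$ is attractive. We call $J\mathbf x$ the vector of *local fields*.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $J$, with orthonormal eigenvectors $\phi_i$. Put
$$g(J):=\max_v\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i}\,\phi_i(v)^2 .$$
For aperiodic $J$ this equals $\max_v\sum_{k\ge2}(J^k(v,v)-1/n)$.

DEFINITION 2.1. Matrices $J_n$, given for infinitely many $n$, form a *mean-field sequence* if there is an $\varepsilon\in(0,1/2]$ such that $g(J_n)\le n^{-1/2-\varepsilon}$ for all large $n$.

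EXAMPLE 2.2. For a $d$-regular graph we have $J^2(v,v)=1/d$, so $g(J)\le1/(d(1-\lambda_2))$. Thus complete graphs form a mean-field sequence. So do regular graphs with $1-\lambda_2$ bounded below and $d\ge n^{1/2+\delta}$, for fixed $\delta>0$.

EXAMPLE 2.3. Fix $k$, and join distinct points of the torus $\mathbb Z_N^k$ when their $\ell^\infty$-distance is at most $R$, where $3\le 2R+1\le N$. The eigenvalues are indexed by $p\in(2\pi/N)\mathbb Z^k\cap(-\pi,\pi]^k$. The usual estimate for the Dirichlet kernel gives $1-\lambda(p)\ge c\min(1,R^2|p|^2)$. Hence
$$g(J)\le\frac Cd+\frac Cn\sum_{0<|p|\le1/R}(R|p|)^{-2}.$$
This is $O(N/R^2)$ for $k=1$, $O(R^{-2}\log N)$ for $k=2$, and $O(R^{-k})$ for $k\ge3$. We obtain a mean-field sequence when $k=1$ and $R\ge N^{3/4+\delta}$, and when $k\ge2$ and $R\ge N^{1/2+\delta}$.

## 3. The two algorithms and the main result.

3.1. *Running times.* A *monotone transition rule* is a random order-preserving map $f:\mathscr S\to\mathscr S$ such that $f(\mathbf x)$ has law $\mathbf P(\mathbf x,\cdot)$ for each $\mathbf x$. The *standard rule* uses one site and one uniform variable $U$ for all configurations. It assigns $+1$ when $U$ is less than the conditional probability of $+1$. Our lower bound holds for a wider class of couplings.

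DEFINITION 3.1. An *ordered coupling* is a pair of processes $\mathbf X,\mathbf Y$, each a $\mathbf P$-chain with respect to a common filtration $(\mathscr F_t)$, with $\mathbf X_0=\hat0$, $\mathbf Y_0=\hat1$ and $\mathbf X_t\le\mathbf Y_t$ for all $t$. Its *coalescence time* is $T:=\min\{t:\mathbf X_t=\mathbf Y_t\}$.

The copies agree from time $T$ onward, since ordered random states with the same law are equal. Iterating independent copies of a monotone rule gives an ordered coupling. The backward coalescence time of the Propp–Wilson algorithm has the law of the resulting $T$, and the algorithm's number of transitions is within constant factors of that time [17].

Fill's algorithm ([9], Section 7.2) performs independent rounds of lengths $t=1,2,4,\dots$. A round runs the chain for $t$ steps from $\hat0$, and then uses $t$ coupled reverse steps to decide whether to accept the final state. By (7.3) of [9], it rejects with probability
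$$\operatorname{sep}(t):=1-\mathbf P^t(\hat0,\hat1)/\pi(\hat1).$$
Let $F$ be the total number of forward transitions. Then
$$P(F\ge2^h)=\prod_{i=0}^{h-1}\operatorname{sep}(2^i),\qquad EF=\sum_{h\ge0}2^h\prod_{i=0}^{h-1}\operatorname{sep}(2^i). \tag{3.1}$$

3.2. *Statement of the result.* Let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $e^{-y^4/12}$. Define
$$\mu:=\int y^2\,\nu(dy)=\frac{\sqrt{12}\,\Gamma(3/4)}{\Gamma(1/4)},\qquad c_*:=\frac1{4\mu}=0.2135\ldots,$$
$$q(y):=e^{y^4/12}\int_y^\infty(r^2-\mu)e^{-r^4/12}\,dr,\qquad \sigma^2:=2\int q^2\,d\nu\in(0,\infty).$$

THEOREM 3.2. *Consider the RSU chains for* (2.1) *along a mean-field sequence.*

(a) *Fill's algorithm satisfies $EF=\Theta(n^{3/2})$.*

(b) *For every choice of ordered couplings and every $\delta>0$, with high probability*
$$(c_*-\delta)\,n^{3/2}\ln n\le T\le(3c_*+\delta)\,n^{3/2}\ln n.$$

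(c) *For the standard rule, $ET\sim c_*n^{3/2}\ln n$ and*
$$\frac{T-c_*n^{3/2}\ln n}{n^{3/2}\sqrt{\ln n}}\Rightarrow N\Big(0,\frac{\sigma^2}{4\mu^3}\Big).$$

3.3. *Earlier work.* Propp and Wilson [17] proved the general bound that gives $ET=O(\tau\log n)$ for RSU chains, where $\tau$ is the total variation mixing time. Fill [10] found comparable transition counts for the two algorithms on the move-to-front chain. Dobrow and Fill [7] obtained large speedups for the extension [11] of Fill's algorithm by choosing its initial state well. Their chains are either nonreversible or nonmonotone, and they note that the advantage in their spin system example disappears with reversible sweeps.

Wilson [18] obtained sharp coalescence estimates for lattice paths, where coalescence and mixing have the same order. His use of second moments for a contracting gap function is a precursor of our lower bound. Collevecchio, Elçi, Garoni and Weigel [2] studied coalescence times on nearest-neighbor tori, mainly by simulation. For the critical Ising model their data suggest a coalescence time that is not concentrated, unlike the one in Theorem 3.2(c).

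On the complete graph, Levin, Luczak and Peres [14] proved that the critical mixing time is $\Theta(n^{3/2})$, using a coupling that does not preserve order. Ding, Lubetzky and Peres [6] extended this to the critical window. The quartic law $\nu$ and critical diffusion limits such as (1.1) are classical [8, 5], as is the synchronization of such diffusions by common noise [3]. We know of no earlier RSU chain whose monotone coalescence time has been shown to be of larger order than its mixing time.

## 4. Crossing and separation.

In this section $\mathbf P$ is any RSU chain. Fix $t$ and put
$$p_0(\mathbf x):=\frac{\mathbf P^t(\hat0,\mathbf x)}{\pi(\mathbf x)}=\frac{\mathbf P^t(\mathbf x,\hat0)}{\pi(\hat0)},\qquad p_1(\mathbf x):=\frac{\mathbf P^t(\hat1,\mathbf x)}{\pi(\mathbf x)}=\frac{\mathbf P^t(\mathbf x,\hat1)}{\pi(\hat1)}.$$
By monotonicity, $p_0$ is decreasing and $p_1$ is increasing (cf. [9, 16]). Both have minimum $1-\operatorname{sep}(t)$. The next lemma combines this with the Cauchy–Schwarz argument of Aldous and Diaconis [1].

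LEMMA 4.1. *If $\mathbf X\sim\mathbf P^t(\hat0,\cdot)$ and $\mathbf Y\sim\mathbf P^t(\hat1,\cdot)$ are coupled in any way, then*
$$1-\operatorname{sep}(2t)\ge P(\mathbf Y\le\mathbf X)^2.$$

PROOF. The set $B=\{p_1>p_0\}$ is increasing. Hence
$$E_\pi\min(p_0,p_1)=1-P(\mathbf Y\in B)+P(\mathbf X\in B)\ge1-P(\mathbf Y\in B,\ \mathbf X\notin B)\ge P(\mathbf Y\le\mathbf X).$$
Moreover, $1-\operatorname{sep}(2t)=E_\pi(p_0p_1)\ge(E_\pi\min(p_0,p_1))^2$. □

Let $\hat\tau:=\min\{t\ge1:\operatorname{sep}(t)\le1/2\}$. We need the bounds of [9] and [17] in a form that involves only the extreme initial states.

PROPOSITION 4.2. *For every RSU chain on $n$ sites and every ordered coupling,*
$$\hat\tau/4\le EF\le8\hat\tau,\qquad P(T>k\hat\tau)\le n2^{-k}\quad(k=0,1,\dots), \tag{4.1}$$
*and*
$$EF/80\le ET\le4(\lg n+3)\,EF. \tag{4.2}$$

PROOF. Write $\mathbf P^t(\hat0,\cdot)=(1-\operatorname{sep}(t))\pi+\operatorname{sep}(t)\chi$, with $\chi$ a probability measure. Since $\mathbf P^s(\mathbf x,\hat1)\ge\mathbf P^s(\hat0,\hat1)$ for all $\mathbf x$, we get $\operatorname{sep}(t+s)\le\operatorname{sep}(t)\operatorname{sep}(s)$.

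Let $2^h$ be the least power of two that is at least $\hat\tau$. By (3.1),
$$EF\le2^{h+1}+\sum_{j\ge1}2^{h+j}2^{-(2^j-1)}\le4\cdot2^h\le8\hat\tau.$$
If $h\ge1$, submultiplicativity gives $\operatorname{sep}(2^{h-1-j})\ge\operatorname{sep}(2^{h-1})^{2^{-j}}$ for $0\le j<h$. Thus $P(F\ge2^h)\ge\operatorname{sep}(2^{h-1})^2\ge1/4$, and $EF\ge\hat\tau/4$. For $h=0$ this bound is trivial.

Both extreme chains have laws bounded below by $(1-\operatorname{sep}(t))\pi$. Their expected numbers of plus spins therefore differ by at most $n\operatorname{sep}(t)$. It follows that $P(T>t)\le n\operatorname{sep}(t)$, which completes (4.1). Summing over $k$ gives $ET\le(\lg n+3)\hat\tau$.

Finally, at time $\lceil4ET\rceil$ the copies agree with probability at least $3/4$. Lemma 4.1 gives $\hat\tau\le2\lceil4ET\rceil\le10ET$, and (4.2) follows. □

## 5. Reduction to one dimension.

From here through Section 7 we fix a mean-field sequence, with exponent $\varepsilon$. Put
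$$\alpha:=\varepsilon/10,\qquad t_0:=2\lceil m/L^2\rceil,\qquad z(\mathbf x):=n^{-3/4}\sum_vx_v,\qquad\psi(u):=u-\tanh u.$$

5.1. *The local fields are nearly equal.*

DEFINITION 5.1. A configuration $\mathbf x$ is *regular* if, for every $v$,
$$|n^{1/4}(J\mathbf x)_v|\le2L\qquad\text{and}\qquad|n^{1/4}(J\mathbf x)_v-z(\mathbf x)|\le n^{-3\alpha}.$$

Since $z(\mathbf x)$ is the average over $v$ of $n^{1/4}(J\mathbf x)_v$, a regular configuration has $|z(\mathbf x)|\le2L$.

LEMMA 5.2. *Let $\mathbf X$ be the RSU chain, started in any state. With high probability, $\mathbf X_t$ is regular for all $t_0\le t\le n^2$. If $\mathbf X_0=\hat1$, then $z(\mathbf X_{t_0})\ge1$ with high probability. If $\mathbf X_0=\hat0$, then $z(\mathbf X_{t_0})\le-1$ with high probability.*

The proof subtracts the solution of the linearized equation and treats the remainder deterministically. This device is familiar from [4] and, for long-range Ising dynamics, from [15].

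PROOF. We first record two consequences of Definition 2.1. We have $\sum_wJ_{vw}^2\le1/n+2g(J)$ and $\lambda_2^2/(1-\lambda_2)\le ng(J)$. Hence
$$\max_{v,w}J_{vw}\le2n^{-1/4-\varepsilon/2},\qquad(1-\lambda_2)^{-1}\le4n^{1/2-\varepsilon}. \tag{5.1}$$

Let $Q:=I-(I-J)/n$, a stochastic matrix with nonnegative eigenvalues. Put $\mathbf h_t:=J\mathbf X_t$ and $\xi_{t+1}:=\mathbf X_{t+1}-E(\mathbf X_{t+1}\mid\mathbf X_t)$. The conditional mean of $\mathbf X_{t+1}-\mathbf X_t$ is $(\tanh\mathbf h_t-\mathbf X_t)/n$, so
$$\mathbf h_{t+1}=Q\mathbf h_t-n^{-1}J\psi(\mathbf h_t)+J\xi_{t+1}. \tag{5.2}$$

*The noise.* Define
$$\mathbf N_{t,j}:=\sum_{i=1}^jQ^{j-i}J\xi_{t+i}.$$
For a fixed vector $\mathbf b$, the martingale difference $\mathbf b\cdot\xi_{t+1}$ is bounded by $4\|\mathbf b\|_\infty$ and has conditional variance at most $4\|\mathbf b\|_2^2/n$. The vectors $\mathbf b_i=Q^iJ\mathbf e_v$ satisfy $\|\mathbf b_i\|_\infty\le\max_wJ_{vw}$ and
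$$\sum_{i<j}\|\mathbf b_i\|_2^2=\frac jn+\sum_{k\ge2}\lambda_k^2\phi_k(v)^2\sum_{i<j}\Big(1-\frac{1-\lambda_k}n\Big)^{2i}\le\frac jn+ng(J).$$
Thus each coordinate of $\mathbf N_{t,j}$ is a sum of martingale differences bounded by $b:=8n^{-1/4-\varepsilon/2}$, with total conditional variance at most $V:=4(j/n^2+g(J))$. By Freedman's inequality [12], its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2V+2bx))$.

Put $\eta:=n^{-1/4}$ and $j_*:=\lceil n^{3/2-\varepsilon}L^2\rceil$. For large $n$ we have $j_*\le t_0/2$. Each coordinate inequality in
$$\|\mathbf N_{t,j}\|_\infty\le\eta\quad(j\le t_0),\qquad\|\mathbf N_{t,j_*}\|_\infty\le n^{-1/4-\varepsilon/3} \tag{5.3}$$
fails with probability at most $2e^{-cL^2}$. By a union bound, (5.3) holds for all $t\le n^2$ with high probability. The rest of the proof is deterministic, given this event.

*The size of the fields.* Fix $t$ and put $\mathbf r_j:=\mathbf h_{t+j}-\mathbf N_{t,j}$. By (5.2),
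$$\mathbf r_{j+1}=(1-n^{-1})\mathbf r_j+n^{-1}J\big[\tanh(\mathbf r_j+\mathbf N_{t,j})-\mathbf N_{t,j}\big].$$
The function $\tanh(r+s)-s$ is increasing in $r$ and decreasing in $s$. Define $a_0:=1$ and $a_{j+1}:=a_j-\psi(a_j)/n$. Induction shows that $\|\mathbf r_j\|_\infty\le a_j+\eta$ for $j\le t_0$. If $\mathbf X_t=\hat1$, it also shows that every coordinate of $\mathbf r_j$ is at least $a_j-\eta$.

On $[0,1]$ we have $a^3/5\le\psi(a)\le a^3/3$. Hence $2/(5n)\le a_{j+1}^{-2}-a_j^{-2}\le1/n$, and
$$(1+j/n)^{-1/2}\le a_j\le(1+2j/(5n))^{-1/2}.$$
Taking $j=t_0/2$ gives
$$\|\mathbf h_t\|_\infty\le a_{t_0/2}+2\eta\le2Ln^{-1/4},\qquad t_0/2\le t\le n^2. \tag{5.4}$$
If $\mathbf X_0=\hat1$, then $z(\mathbf X_{t_0})\ge n^{1/4}(a_{t_0}-2\eta)\ge L/2\ge1$. The case $\mathbf X_0=\hat0$ is symmetric.

*The spread of the fields.* Let $t_0\le t\le n^2$, and iterate (5.2) over the last $j_*$ steps. By (5.3) and (5.4),
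$$\|\mathbf h_t-Q^{j_*}\mathbf h_{t-j_*}\|_\infty\le\frac{j_*}n(2Ln^{-1/4})^3+n^{-1/4-\varepsilon/3}=O(n^{-1/4-\varepsilon/3}).$$
By (5.1), $Q^{j_*}\mathbf h_{t-j_*}$ lies within Euclidean distance $\sqrt n\,e^{-L^2/4}$ of a constant vector. So every coordinate of $\mathbf h_t$ is within $O(n^{-1/4-\varepsilon/3})$ of the average coordinate. Since $3\alpha<\varepsilon/3$, the configuration $\mathbf X_t$ is regular. □

5.2. *One step of the magnetization.* Write $\zeta_t:=z(\mathbf X_t)$. Since $J$ is doubly stochastic,
$$E\Big(\sum_v(\mathbf X_{t+1}-\mathbf X_t)_v\,\Big|\,\mathbf X_t\Big)=-\frac1n\sum_v\psi((J\mathbf X_t)_v). \tag{5.5}$$
A spin flip changes $\zeta_t$ by $\pm2n^{-3/4}$. From a regular state, a flip occurs with probability $\frac12+O(Ln^{-1/4})$. Using $\psi(u)=u^3/3+O(|u|^5)$, we find that when $\mathbf X_t$ is regular,
$$\begin{aligned}m\,E(\zeta_{t+1}-\zeta_t\mid\mathbf X_t)&=-\tfrac13\zeta_t^3+O(n^{-2\alpha}),\\ m\,E((\zeta_{t+1}-\zeta_t)^2\mid\mathbf X_t)&=2+O(n^{-2\alpha}).\end{aligned} \tag{5.6}$$

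Let $u$ be a fixed $C^3$ function whose first three derivatives grow at most polynomially. When $\mathbf X_t$ is regular we have $|\zeta_t|\le2L$, so Taylor's theorem gives
$$\begin{aligned}m\,E(u(\zeta_{t+1})-u(\zeta_t)\mid\mathbf X_t)&=u''(\zeta_t)-\tfrac13\zeta_t^3u'(\zeta_t)+O(n^{-\alpha}),\\ m\operatorname{Var}(u(\zeta_{t+1})\mid\mathbf X_t)&=2u'(\zeta_t)^2+O(n^{-\alpha}).\end{aligned} \tag{5.7}$$

For two copies $\mathbf X,\mathbf Y$ of the chain, we write
$$\Delta_t:=z(\mathbf Y_t)-z(\mathbf X_t),\qquad K_t:=\zeta_t^2+\zeta_t\Delta_t+\Delta_t^2/3.$$
Thus $K_t$ is the mean of $y^2$ over the interval between the two magnetizations. Direct calculation shows that
$$\tfrac13\big(z(\mathbf Y_t)^3-z(\mathbf X_t)^3\big)=\Delta_tK_t,\qquad K_t\ge\max(\zeta_t^2/4,\ \Delta_t^2/12). \tag{5.8}$$

## 6. Performance of Fill's algorithm.

We now prove the upper bound in Theorem 3.2(a). The coupling below is used only in the analysis; the algorithm does not simulate it.

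PROPOSITION 6.1. *Along a mean-field sequence, $\hat\tau=O(m)$, and hence $EF=O(m)$.*

PROOF. Start $\mathbf X$ at $\hat0$ and $\mathbf Y$ at $\hat1$. Let $S$ be the first time $t\ge t_0$ at which either $\Delta_t\le-n^{-\alpha}$ or one of the configurations is not regular. Run the chains independently until time $S$, and by the standard rule afterward. Each is an RSU chain, so Lemma 5.2 applies to both.

*The magnetizations cross.* Suppose $t_0\le t<S$. By (5.6), (5.8) and independence,
$$m\,E(\Delta_{t+1}-\Delta_t\mid\mathscr F_t)\le-\Delta_t^3/12+o(1),\qquad m\,E((\Delta_{t+1}-\Delta_t)^2\mid\mathscr F_t)=4+o(1).$$
For $-n^{-\alpha}<\Delta_t<0$, the first estimate uses $K_t=O(L^2)$. The error terms are uniform.

Define $f$ on $[-1,\infty)$ by $f(-1)=0$ and
$$f'(y)=e^{y^4/96}\int_y^\infty e^{-r^4/96}\,dr.$$
Then $f'>0$, and $f'(y)=O(y^{-3})$ as $y\to\infty$. So $0\le f\le C_0$ for a constant $C_0$. Also
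$$2f''(y)-y^3f'(y)/12=-2,$$
which shows that $f''$ is bounded and that $f'''$ grows at most polynomially. By Taylor's theorem,
$$m\,E(f(\Delta_{t+1})-f(\Delta_t)\mid\mathscr F_t)\le-1\qquad\text{on }\{t_0\le t<S\}.$$
Optional stopping gives $E(S-t_0)\le C_0m$. By Markov's inequality and Lemma 5.2, the event
$$\{S\le t_0+10C_0m,\ \ \Delta_S\le-n^{-\alpha}\} \tag{6.1}$$
has probability at least $0.9-o(1)$.

*The configurations cross.* Consider the $\lceil2nL\rceil$ steps after $S$. By Doob's inequality, the martingale part of each magnetization moves by at most $Ln^{-1/4}$ during these steps, with high probability. While the configurations are regular, the drift contributes a total of $O(nL^4/m)$. Both amounts are $o(n^{-\alpha})$.

Consequently, on (6.1) and outside an event of probability $o(1)$,
$$n^{1/4}\big((J\mathbf X_t)_v-(J\mathbf Y_t)_v\big)\ge\tfrac12n^{-\alpha}-2n^{-3\alpha}>0$$
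for all $v$ throughout these steps. Each update then leaves the $\mathbf X$-spin at least as large as the $\mathbf Y$-spin at the updated site. Every site is updated, except with probability at most $1/n$. So at the end of these steps $\mathbf Y\le\mathbf X$, and the standard rule preserves this relation.

We have shown that $P(\mathbf Y_t\le\mathbf X_t)\ge0.8$ at a deterministic time $t=O(m)$. By Lemma 4.1, $\hat\tau\le2t$. Now apply (4.1). □

## 7. Analysis of monotone coalescence.

Fix an ordered coupling for each $n$. Let $D_t$ be the number of sites where $\mathbf X_t$ and $\mathbf Y_t$ disagree. Because the copies are ordered, $D_t=\frac12n^{3/4}\Delta_t$. Put $t_1:=\lfloor mL/\mu\rfloor$.

7.1. *A martingale for the disagreements.* The second estimate in (7.1) below expresses the fact that ordered copies must share their noise.

LEMMA 7.1. *There are $\mathscr F_t$-measurable variables $\kappa_t\in[0,1/n]$ such that*
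$$E(D_{t+1}\mid\mathscr F_t)=(1-\kappa_t)D_t,\qquad E((D_{t+1}-D_t)^2\mid\mathscr F_t)\le8D_t/n. \tag{7.1}$$
*When $\mathbf X_t$ and $\mathbf Y_t$ are regular, $m\kappa_t=K_t+O(n^{-2\alpha})$.*

PROOF. The intervals $I_v:=[(J\mathbf X_t)_v,(J\mathbf Y_t)_v]$ have total length $2D_t$, and $\psi'=\tanh^2$. By (5.5), the first identity holds with
$$\kappa_t:=\frac1{2nD_t}\sum_v\int_{I_v}\tanh^2u\,du$$
when $D_t>0$. When $D_t=0$, put $\kappa_t:=\zeta_t^2/m$. In both cases $0\le\kappa_t\le1/n$.

If both states are regular, the endpoints of each $n^{1/4}I_v$ lie within $n^{-3\alpha}$ of the two magnetizations. So the mean of $n^{1/2}\tanh^2$ over each nondegenerate $I_v$ is $K_t+O(n^{-2\alpha})$. This gives the last assertion.

A disagreement can disappear only if one of the copies flips the spin at that site. Each copy flips a given spin with conditional probability at most $1/n$. The negative part of $D_{t+1}-D_t$ therefore has conditional mean at most $2D_t/n$. Since the drift is nonpositive, the same bound holds for the positive part. Finally, $|D_{t+1}-D_t|\le2$. □

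For $t\ge t_0$, define
$$A_t:=-\sum_{j=t_0}^{t-1}\ln(1-\kappa_j),\qquad M_t:=e^{A_t}D_t,\qquad\rho(b):=\inf\{t\ge t_0:A_t\ge b\}.$$
Then $A$ is nondecreasing and predictable, and $M$ is a nonnegative martingale. Let $\mathscr E$ be the event that all of the following hold.

1. Both copies are regular at all times in $[t_0,t_1]$.
2. $n^{3/4}\le D_{t_0}\le2Ln^{3/4}$.
3. $\sup_{t\ge t_0}M_t\le LD_{t_0}$.

By Lemma 5.2 and the maximal inequality for nonnegative martingales, $P(\mathscr E)\to1$. On $\mathscr E$,
$$D_t\le2L^2n^{3/4}e^{-A_t},\qquad t\ge t_0. \tag{7.2}$$

7.2. *The rate of contraction.* Up to a small error, $A_t$ is determined by the lower copy alone. This is why the answer does not depend on the coupling.

LEMMA 7.2. *On $\mathscr E$, uniformly for $t_0\le t\le t_1$,*
$$A_t=\frac1m\sum_{j=t_0}^{t-1}\zeta_j^2+O(\ln L).$$

PROOF. Lemma 7.1 gives $A_t=m^{-1}\sum_{j=t_0}^{t-1}K_j+o(1)$ uniformly, since $Ln^{-2\alpha}$ and $t_1/n^2$ tend to 0. Split the sum at $r:=\min(t,\rho(4\ln L))$.

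We have $A_r\le4\ln L+1$, and $\zeta_j^2\le4K_j$ by (5.8). So the terms with $j<r$ contribute $O(\ln L)$ to both $m^{-1}\sum K_j$ and $m^{-1}\sum\zeta_j^2$.

For $r\le j<t$, (7.2) gives $\Delta_j\le4L^{-2}$. Hence $|K_j-\zeta_j^2|=O(1/L)$. These terms contribute $O(1)$ to the difference. □

LEMMA 7.3. *If $t=t(n)\le t_1$ and $t/(mL)\to s>0$, then*
$$\frac{A_t-\mu t/m}{\sqrt L}\Rightarrow N(0,\sigma^2s).$$

PROOF. Let $f$ be a $C^1$ function with $|f(y)|\le C(1+y^2)$ and with $f'$ of polynomial growth. Write $\bar f:=\int f\,d\nu$. Define $u_f$ by $u_f(0)=0$ and
$$u_f'(y)=e^{y^4/12}\int_y^\infty(f(r)-\bar f)e^{-r^4/12}\,dr.$$
Then
$$u_f''-\tfrac13y^3u_f'=\bar f-f. \tag{7.3}$$
For $y\ge1$ we have $\int_y^\infty r^2e^{-r^4/12}\,dr\le3y^{-1}e^{-y^4/12}$. For $y\le-1$, the integral defining $u_f'$ equals minus the integral over $(-\infty,y]$, and the same estimate applies. Thus $|u_f'(y)|\le C'/(1+|y|)$. By (7.3), the next two derivatives grow at most polynomially, so (5.7) applies to $u_f$.

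Consider the martingale
$$G^f_t:=\sum_{j=t_0}^{t-1}\mathbf 1\{\mathbf X_j\text{ regular}\}\big[u_f(\zeta_{j+1})-E(u_f(\zeta_{j+1})\mid\mathscr F_j)\big].$$
Its increments are $O(n^{-3/4})$, so $E(G_t^f)^2=O(L)$. On $\mathscr E$ we have $u_f(\zeta_j)=O(\ln L)$ for $t_0\le j\le t_1$. Summing the first line of (5.7), and using (7.3) and $t_0/m\to0$, we obtain
$$\frac1m\sum_{j=t_0}^{t-1}f(\zeta_j)=\bar f\,\frac tm+G_t^f+O(\ln L)\qquad\text{on }\mathscr E. \tag{7.4}$$

Take $f(y)=y^2$, so that $\bar f=\mu$ and $u_f'=q$. By the second line of (5.7), the total conditional variance of $G_t^f$ equals, on $\mathscr E$,
$$\frac1m\sum_{j=t_0}^{t-1}2q(\zeta_j)^2+o(1).$$
The function $2q^2$ also satisfies our assumptions on $f$. Applying (7.4) to it shows that this variance, divided by $L$, converges in probability to $\sigma^2s$.

The martingale central limit theorem ([13], Chapter 3) states that uniformly vanishing increments, together with convergence in probability of the total conditional variance to a constant, imply a normal limit with that variance. Hence $G_t^f/\sqrt L\Rightarrow N(0,\sigma^2s)$. Now combine (7.4) with Lemma 7.2. □

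COROLLARY 7.4. *Fix $0<\beta<1$, and let $b_n=\beta L+O(\ln L)$ be deterministic. Then*
$$\frac{\rho(b_n)-\beta mL/\mu}{m\sqrt L}\Rightarrow N\Big(0,\frac{\beta\sigma^2}{\mu^3}\Big).$$

PROOF. Fix $y$ and let $t:=\lfloor\beta mL/\mu+ym\sqrt L\rfloor$. Then $\{\rho(b_n)\le t\}=\{A_t\ge b_n\}$, and $(b_n-\mu t/m)/\sqrt L\to-\mu y$. Apply Lemma 7.3 with $s=\beta/\mu$. □

7.3. *Survival and extinction.* Put
$$\rho_-:=\rho(L/4-2\ln L),\qquad\rho_+:=\rho(L/4+3\ln L).$$

LEMMA 7.5. *For every choice of ordered couplings, $T>\rho_-$ with high probability.*

PROOF. Let $r:=\min(\rho_-,t_1)$. For $t_0\le t<r$ we have $e^{A_t}\le n^{1/4}L^{-2}$ and $e^{A_{t+1}}\le2e^{A_t}$. By (7.1),
$$E((M_{t+1}-M_t)^2\mid\mathscr F_t)=e^{2A_{t+1}}\operatorname{Var}(D_{t+1}\mid\mathscr F_t)\le\frac{32e^{A_t}M_t}n\le\frac{32M_t}{n^{3/4}L^2}.$$
Summing over $t$ and using $E(M_t\mid\mathscr F_{t_0})=D_{t_0}$ gives
$$\operatorname{Var}(M_r\mid\mathscr F_{t_0})\le\frac{32t_1D_{t_0}}{n^{3/4}L^2}=O\Big(\frac{n^{3/4}D_{t_0}}L\Big).$$
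On $\{D_{t_0}\ge n^{3/4}\}$, Chebyshev's inequality therefore yields $P(M_r=0\mid\mathscr F_{t_0})=O(1/L)$. So $D_r>0$ with high probability. By Corollary 7.4, $r=\rho_-$ with high probability. □

LEMMA 7.6. *For the standard rule, $T\le\rho_++m$ with high probability.*

PROOF. Under the standard rule, $D_t$ changes by at most 1 at each step. Let $p_+$ and $p_-$ be the conditional probabilities of an increase and a decrease. By (7.1), $p_+\le p_-$. Since all local fields lie in $[-1,1]$, we have $p_-\ge(1-\tanh1)D_t/n$.

For $D\ge1$ we have $\sqrt{D+1}+\sqrt{D-1}-2\sqrt D\le-\frac14D^{-3/2}$. Hence, when $1\le D_t\le\sqrt n$,
$$E\big(\sqrt{D_{t+1}}-\sqrt{D_t}\mid\mathscr F_t\big)\le-\tfrac14p_-D_t^{-3/2}\le-cn^{-5/4}. \tag{7.5}$$

By Corollary 7.4 and (7.2), with high probability $\rho_+<\infty$ and $D_{\rho_+}\le2\sqrt n/L$. Condition on $\mathscr F_{\rho_+}$ on this event, and run until $D_t=0$ or $D_t\ge\sqrt n$. By (7.5) and optional stopping, the expected duration is
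$$O\big(n^{5/4}(\sqrt n/L)^{1/2}\big)=O(m/\sqrt L).$$
So the duration is at most $m$ with high probability. Since $D$ is a nonnegative supermartingale, the run ends with $D_t\ge\sqrt n$ with probability at most $2/L$. □

PROOF OF THEOREM 3.2. The lower bound in (b) follows from Lemma 7.5 and Corollary 7.4 with $\beta=1/4$. On $\mathscr E$, (7.2) gives $D_t\le2/L<1$ at time $t=\rho(3L/4+3\ln L)$. The upper bound in (b) then follows from Corollary 7.4 with $\beta=3/4$.

For the standard rule, $\rho_-<T\le\rho_++m$ with high probability. By Corollary 7.4, both bounds have the limit law stated in (c), and hence so does $T$. By (4.1) and Proposition 6.1, the variables $T/(mL)$ are uniformly integrable. Thus $ET\sim c_*mL$.

The upper bound in (a) is Proposition 6.1. The lower bound follows from (c) and (4.2). □

## 8. Comparison of algorithms.

8.1. *The size of the gap.* We can now answer the question of Section 1.

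COROLLARY 8.1. (a) *Along any mean-field sequence, $ET/EF=\Theta(\log n)$ for every choice of monotone transition rules. Taking the supremum over all RSU chains on $n$ sites,*
$$\sup_{\mathbf P}\ \inf_{\text{monotone rules}}\ \frac{ET}{EF}=\Theta(\log n).$$

(b) *For the Ising model on the complete graph at $\theta=1/(n-1)$, every monotone rule has $ET=\Theta(\tau\log n)$, where $\tau$ is the worst-case total variation mixing time of the RSU chain.*

PROOF. Part (a) follows from Theorem 3.2, Example 2.2 and (4.2). For (b), Theorem 2 of [6] states that the mixing time on the complete graph is $\Theta(n^{3/2})$ whenever $n\theta=1+O(n^{-1/2})$. □

8.2. *Scope of the comparison.*

*Choice of rule.* Along a mean-field sequence, the standard rule minimizes the coalescence time to first order among all ordered couplings. These include couplings that depend on time or on the history of the two copies. The lower bound does not apply to couplings that abandon the order. We do not claim that the upper constant $3c_*$ is attained.

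*Temperature.* The gap disappears at high temperature. Replace $J$ by $\beta J$, with $0\le\beta<1$ fixed. Then $ED_t\le n(1-(1-\beta)/n)^t$, so $ET=O(n\log n)$. On the other hand, condition on the sequence of updated sites. The chance of moving from $\hat0$ to $\hat1$ is then at most $\pi(\hat1)$ by monotonicity, and it is zero if some site is missed. The coupon collector bound gives $\hat\tau=\Omega(n\log n)$. By Proposition 4.2, both algorithms use $\Theta(n\log n)$ expected transitions.

*Relation to interruptibility.* Let $\mathbf Z$ be the output of coupling from the past, and let $T$ here be its backward coalescence time. It is known that $P(T>t\mid\mathbf Z=\hat0)=\operatorname{sep}(t)$; see [7], Theorem 2.3 and Remark 2.5. Along a mean-field sequence, therefore,
$$E(T\mid\mathbf Z=\hat0)=\Theta(n^{3/2}),\qquad ET=\Theta(n^{3/2}\log n).$$
The dependence between running time and output, which makes coupling from the past vulnerable to user impatience, thus also accounts for the speed of Fill's algorithm.

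*Time and space.* We have counted transitions. Each step of either algorithm needs a bounded number of local field evaluations. The comparison concerns the basic form of Fill's algorithm, which stores its updates. The space-saving Algorithm RSUS of [9] spends an extra logarithmic factor on recomputation and so gives up the advantage.

*Sparse graphs.* Definition 2.1 forces the degree of a regular graph to exceed $\sqrt n$. Our results do not decide whether the same gap occurs for Ising models of bounded degree.
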